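# SHARP $L^p$ DISTANCE ESTIMATES FOR CONVEX INCLUSIONS OF GOURSAT-DARBOUX TYPE WITH A FIXED STATE CONSTRAINT AND CONSTANT BOUNDARY DATA

Claude

*Autonomous unpublished manuscript*

Convex Lipschitz inclusions with a fixed convex state constraint and constant boundary data are considered under a nondegeneracy condition. A solution that violates the constraint by $\varepsilon$ is shown to lie within $O(\varepsilon\ln(1/\varepsilon))$ of an admissible solution in $L^1$, and within $O(\varepsilon^{1/2+1/(2p)})$ in $L^p$, $1<p\le\infty$. For every finite $p$ a linear example attains this order. For a constant right-hand side and costs with gradient bounded by one, the worst-case size of the conjugate variables of the difference approximation with step $h$ has exact order $\ln(1/h)$.

## 1. Introduction

Estimates of the distance from a trajectory to the set of trajectories satisfying a state constraint are widely used in optimal control. They give regularity of optimal values, nondegenerate optimality conditions, and convergence of difference schemes [1–5, 7, 8, 10]. For autonomous ordinary differential inclusions with an inward pointing condition, a violation of size $\varepsilon$ can be removed by a uniform change of size $O(\varepsilon)$ [4, 8]. In $W^{1,1}$ a logarithmic factor appears at corners of the constraint [2, 3, 5]. Semilinear evolution inclusions are treated in [7].

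For inclusions of Goursat-Darboux type with state constraints, Mahmudov [9] obtains conjugate variables on each grid. He then sets the multiplier of the cost equal to one and lets the steps tend to zero formally. It is natural to try to strengthen these results by a linear distance estimate and by a bound on the conjugate variables that does not depend on the step. Both hold for one independent variable. We show that both fail for two, and we find the estimates that replace them. We know of no earlier estimates of either kind for this problem when the boundary data touch the constraint.

The article has four parts. Throughout, the right-hand side is convex and Lipschitz, the constraint set is fixed and convex, and the boundary data are constant.

In the first part (Section 2), we state the problem and the nondegeneracy condition.

In the second part (Section 3), we construct an averaging operator that moves a solution into the interior of the constraint. For a constant right-hand side and equal steps $h$, it bounds the conjugate variables by $C\ln(1/h)$ when the gradient of the cost is bounded. The bound is $Ch^{-1/r}$ when the gradient is bounded in the discrete $L^r$ norm, $r<\infty$.

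In the third part (Section 4), the same operator gives the distance estimates $\varepsilon\ln(1/\varepsilon)$ in $L^1$ and $\varepsilon^{1/2+1/(2p)}$ in $L^p$, $1<p\le\infty$.

In the fourth part (Section 5), which contains the main result, we construct for each finite $p$ a system $x''_{t\tau}\in U$, $x\in F$, with $F$ a cone, that attains these orders. For $p=1$ its dimension is 50. Consequently, the exponent $1/2$ for the uniform norm is the best one valid in all dimensions. The bounds on the conjugate variables are also attained for $1<r\le\infty$, by linear costs that depend on $h$.

## 2. Auxiliary facts and statement of the problem

Let $Q=[0,1]^2$, $z=(t,\tau)$, $\mu=\min(t,\tau)$, and let $B$ be the closed unit ball of $R^n$. We write
$$Dx=x''_{t\tau},\qquad Ju(t,\tau)=\int_0^t\!\!\int_0^\tau u .$$
The norm of $L^p(Q)$ is $\|\cdot\|_p$, and $r$ is the exponent conjugate to $p$. Positive constants $c,C$ may change from line to line.

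We consider problem (2.14)–(2.17) of [9] with a fixed constraint and constant boundary data, which we translate to zero:
$$\iint_Q g(x(z),z)\,dz\longrightarrow\inf, \tag{2.1}$$
$$Dx(z)\in a(x(z))\ \text{ a.e.},\qquad x(t,0)=x(0,\tau)=0, \tag{2.2}$$
$$x(z)\in F,\qquad z\in Q. \tag{2.3}$$
Here $g$ is continuous, and convex in $x$. A *solution* is a function $x=Ju$, $u\in L^1$, satisfying (2.2). It is *admissible* if (2.3) holds. Its *violation* is $\max_Q\operatorname{dist}(x(z),F)$.

*Condition 2.1.* (i) The set $F$ is closed and convex and contains $0$. The mapping $a$ has nonempty convex compact values and is Lipschitz on $R^n$ with constant $L$. The part of its graph lying over $F+\delta_0B$ is convex for some $\delta_0>0$.

(ii) (Nondegeneracy.) There are a solution $x^0$ and $\kappa_0>0$ such that $x^0(z)+\kappa_0t\tau B\subset F$ on $Q$.

The case of interest is $0\in\partial F$. Otherwise $x^0$ stays away from $\partial F$, and a convex combination with $x^0$ gives a linear estimate.

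By Gronwall's inequality there is $M$ such that $a(0)\subset MB$ and all solutions satisfy $|Dx|\le M$. Hence $|x|\le Mt\tau$. Suppose $\bar u$ is a mean value of $Dx$ over a set on which $t\tau\le s$. Since the values of $a$ are convex,
$$\operatorname{dist}(\bar u,a(\xi))\le2LMs\qquad\text{whenever }|\xi|\le Ms. \tag{2.4}$$
Choose $s_0\in(0,1]$ with $2LMs_0\le\kappa:=\kappa_0/2$, and apply (2.4) to $\bar u=x^0(1,s_0)/s_0$ and $\xi=0$. We obtain $v\in a(0)$ with
$$sv+\kappa sB\subset F,\qquad 0\le s\le s_0. \tag{2.5}$$
If $a$ is constant, we take $s_0=1$.

We also use the following consequence of convexity. If $\operatorname{dist}(\xi,F)\le\varepsilon$, $\zeta+\delta B\subset F$, $0\le\theta\le1$, and $\varepsilon\le\theta\delta$, then
$$(1-\theta)\xi+\theta\zeta+(\theta\delta-\varepsilon)B\subset F. \tag{2.6}$$

The next lemma is the standard estimate of Filippov [6]; for Darboux inclusions see [12].

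**Lemma 2.2.** *Let $a$ be as in Condition 2.1. Let $y=Ju$ with $u$ bounded, and let $\varrho=\operatorname{dist}(u,a(y))$. Then there is a solution $x$ with*
$$|x-y|\le e^LJ\varrho,\qquad |Dx-u|\le\varrho+Le^LJ\varrho .$$

*Proof.* Put $u_0=u$, and let $u_{k+1}(z)$ be the point of $a(Ju_k(z))$ nearest to $u_k(z)$. By induction, $|u_{k+1}-u_k|\le L^kJ^k\varrho$. Since $J\varrho$ is nondecreasing in both variables, $J^{k+1}\varrho\le J\varrho/k!$. So the $u_k$ converge uniformly, and $x=J\lim u_k$ has the required properties. □

## 3. An averaging operator and estimates for the discrete approximation problem

For $0<\eta<1$, a function $y$ given on $[\eta,1]^2$ will be extended to $Q$ by
$$y(t,\tau)=\min(1,t/\eta)\,\min(1,\tau/\eta)\;y\big(\max(t,\eta),\max(\tau,\eta)\big). \tag{3.1}$$
The extension vanishes on the axes. Its mixed derivative is $y(\eta,\eta)/\eta^2$ on $[0,\eta]^2$ and $y'_t(t,\eta)/\eta$ for $\tau<\eta<t$, with the symmetric expression for $t<\eta<\tau$.

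Let $\hat x$ be a solution. For $\eta\le\tau\le t\le1$ put
$$y(t,\tau)=\Big(1-\frac{\eta^2}{\tau^2}\Big)\hat x(t,\tau)+\eta^2\int_\tau^t\frac{\hat x(t,\sigma)}{\sigma^3}\,d\sigma+\eta^2v. \tag{3.2}$$
For $\eta\le t\le\tau\le1$ exchange the roles of the two variables, and then extend by (3.1). Write $k_\eta=\min(1,\eta^2/\mu^2)$.

**Lemma 3.1.** *Under Condition 2.1, the function $y$ has the following properties.*

*(a) $y=Ju$, where $u=v$ on $[0,\eta]^2$ and*
$$u=\Big(1-\frac{\eta^2}{\tau^2}\Big)D\hat x+\frac{\eta^2}{\tau^2}\,\frac{\hat x'_t}{\tau}\qquad(\eta<\tau<t), \tag{3.3}$$
$$u=\frac\eta t\,\frac{\hat x(t,t)}{t^2}+\int_\eta^t\frac{\hat x'_t(t,\sigma)}{\sigma}\,\frac{\eta\,d\sigma}{\sigma^2}\qquad(\tau<\eta<t), \tag{3.4}$$
*with symmetric formulas for $t<\tau$. Both expressions are mean values of $D\hat x$.*

*(b) $|u|\le M$, $\ |u-D\hat x|\le2Mk_\eta$, and $|y-\hat x|\le2Mt\tau k_\eta$.*

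*(c) At each point of $[\eta,1]^2$ we have $y=(1-\theta)\xi+\theta sv$, where $\xi$ is a mean value of $\hat x$, $0<\theta\le1$, $\theta s=\eta^2$, and $s\le\min(1,2\mu^2)$.*

*Proof.* The identity $y=Ju$ is linear in $(D\hat x,v)$ and is preserved under $L^1$ limits of $D\hat x$. So we may check it for smooth functions. The two definitions of $y$ agree on the diagonal. On $[\eta,1]^2$ we find
$$y'_\tau=\Big(1-\frac{\eta^2}{\tau^2}\Big)\hat x'_\tau+\frac{\eta^2}{\tau^3}\hat x\qquad(\tau<t),$$
$$y'_\tau=\Big(1-\frac{\eta^2}{t^2}\Big)\hat x'_\tau+\frac{\eta^2}{\tau^3}\hat x(\tau,\tau)+\eta^2\int_t^\tau\frac{\hat x'_\tau(s,\tau)}{s^3}\,ds\qquad(t<\tau).$$
These also agree at $t=\tau$, so $Dy$ has no singular part on the diagonal. Differentiation in $t$ gives (3.3), and (3.1) gives (3.4). In both formulas the weights are nonnegative and have total one. This proves (a) and the first two bounds in (b).

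The third bound is clear for $\mu\le\eta$. For $\eta\le\tau\le t$, formula (3.2) gives
$$|y-\hat x|\le M\eta^2\Big[\frac t\tau+t\Big(\frac1\tau-\frac1t\Big)+1\Big]=2M\eta^2\frac t\tau .$$
Finally, the values of $\hat x$ enter (3.2) with nonnegative weights of total $1-\theta$, where $\theta=\frac12\eta^2(t^{-2}+\tau^{-2})$. This gives (c). □

For the rest of this section let $a\equiv U$. Let $1/h\ge2$ be an integer, let $Q_h=\{h,2h,\dots,1\}^2$, and put
$$Ax(t,\tau)=h^{-2}\big[x(t,\tau)-x(t-h,\tau)-x(t,\tau-h)+x(t-h,\tau-h)\big].$$
The approximation (4.2), (4.3) of [9], for grid functions vanishing on the axes, is
$$h^2\!\!\sum_{z\in Q_h,\ t,\tau<1}\!\!g(x(z),z)\longrightarrow\inf,\qquad Ax(z)\in U,\quad x(z)\in F\quad(z\in Q_h). \tag{3.5}$$
We call $x$ a *discrete solution* if $Ax\in U$. The restriction of a solution to the grid is a discrete solution. The piecewise bilinear interpolant $\Pi x$ of a discrete solution is a solution. Both operations preserve admissibility. We write $\|x\|_{p,h}=(h^2\sum_{Q_h}|x|^p)^{1/p}$.

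The discrete solution $t\tau v$ is interior to $F$ at every node of $Q_h$. By the Kuhn-Tucker theorem [11], an admissible $\tilde x$ is therefore optimal if and only if there are $x^*,g^*,u^*$ such that, on $Q_h$,
$$\begin{gathered}Ax^*(t+h,\tau+h)=g^*(z)-u^*(z),\qquad u^*(z)\in K_F^*(\tilde x(z)),\\ \langle A\tilde x(z),x^*(z)\rangle=\min_{u\in U}\langle u,x^*(z)\rangle .\end{gathered} \tag{3.6}$$
Here $K_F^*(\xi)=\{u^*:\langle u^*,\zeta-\xi\rangle\ge0\text{ for all }\zeta\in F\}$, and $x^*=0$ if $t>1$ or $\tau>1$. Also $g^*(z)\in\partial g(\tilde x(z),z)$ for $t,\tau<1$, and $g^*=0$ at the other nodes. These are conditions (4.25), (4.26) of [9] with cost multiplier one, written at the nodes where the state is not prescribed.

From (3.6) we have $x^*(z)=h^2\sum_{z'\ge z}(g^*-u^*)(z')$. Hence every discrete solution $y$ satisfies
$$\sum_{Q_h}\langle g^*-u^*,y-\tilde x\rangle=\sum_{Q_h}\langle x^*,Ay-A\tilde x\rangle\ge0. \tag{3.7}$$

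**Theorem 3.2.** *Let $a\equiv U$ and let Condition 2.1 hold. If $\tilde x$ is admissible and (3.6) holds, then*
$$\max_{Q_h}|x^*|\le\Big(1+\frac{2M}\kappa\Big)h^2\sum_{Q_h}|g^*(z)|\max\Big(\frac t\tau,\frac\tau t\Big). \tag{3.8}$$
*In particular, $\max|x^*|\le C\ln(1/h)\|g^*\|_{\infty,h}$, and $\max|x^*|\le C_rh^{-1/r}\|g^*\|_{r,h}$ for $1\le r<\infty$.*

*Proof.* Apply Lemma 3.1 to $\Pi\tilde x$ with $\eta=h$. By (a), $y$ is a solution. By (c), (2.5), and (2.6), we have $y(z)+\kappa h^2B\subset F$ on $Q_h$. Therefore $\langle u^*,y-\tilde x\rangle\ge\kappa h^2|u^*|$. By (b), $|y-\tilde x|\le2Mh^2\max(t/\tau,\tau/t)$. So (3.7) yields
$$\kappa\sum|u^*|\le2M\sum|g^*|\max(t/\tau,\tau/t).$$
Since $|x^*|\le\|g^*\|_{1,h}+\|u^*\|_{1,h}$, this proves (3.8). The other bounds follow from Hölder's inequality and $\max(t/\tau,\tau/t)\le1/t+1/\tau$. □

*Remark 3.3.* For one independent variable, the same argument with $y=(1-h/t)\tilde x+hv$ bounds $x^*$ by a constant times the discrete $L^1$ norm of $g^*$, uniformly in $h$.

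## 4. Distance estimates for differential inclusions of Goursat-Darboux type

We return to a general mapping $a$ and first remove a violation that vanishes at the origin. The proof uses a two-variable form of the convex combinations with a variable coefficient employed in [5].

**Lemma 4.1.** *Let Condition 2.1 hold and let $\delta>0$ be sufficiently small. Let $x^1$ be a solution with $\operatorname{dist}(x^1,F)\le\delta(t+\tau)$. Then there is an admissible $x$ with*
$$\|x-x^1\|_\infty\le C\delta,\qquad\|Dx-Dx^1\|_1\le C\delta\ln(1/\delta).$$

*Proof.* Put
$$d=2\delta/\kappa,\qquad\chi=(1-d/t)_+(1-d/\tau)_+,\qquad y=\chi x^1+(1-\chi)t\tau v.$$
We have $(1-\chi)t\tau\le d(t+\tau)$ on $Q$, so $|y-x^1|\le C\delta$. For $\mu\ge d$ we also have $(1-\chi)t\tau\ge d(t+\tau)/2$, and for $\mu<d$ we have $\chi=0$. By (2.5) and (2.6), $y\in F$ wherever $t\tau\le s_0$. Consequently $\operatorname{dist}(y,F)\le C\delta t\tau$ on $Q$.

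For $\mu<d$ we have $Dy=v$. For $\mu>d$,
$$Dy=\chi Dx^1+t\chi'_t\,\frac{(x^1)'_\tau}{t}+\tau\chi'_\tau\,\frac{(x^1)'_t}{\tau}+t\tau D\chi\,\frac{x^1}{t\tau}.$$
The four weights are nonnegative and sum to $D(t\tau\chi)=1$. Thus $|Dy-Dx^1|\le2M(1-\chi)$, which has integral at most $C\delta\ln(1/\delta)$. By (2.4),
$$\operatorname{dist}(Dy,a(y))\le4LM(1-\chi)t\tau\le C\delta .$$

Lemma 2.2 gives a solution $x^2$ with $|Dx^2-Dy|\le C\delta$. Hence $\operatorname{dist}(x^2,F)\le C_1\delta t\tau$ for some constant $C_1$. Take $x=(1-\theta)x^2+\theta x^0$ with $\theta=C_1\delta/\kappa_0$. For small $\delta$ this is a solution, by the convexity of the graph. It is admissible by (2.6). □

Put
$$\Lambda_1(\varepsilon)=\varepsilon\ln(1/\varepsilon),\qquad\Lambda_p(\varepsilon)=\varepsilon^{1/2+1/(2p)}\quad(1<p\le\infty).$$

**Theorem 4.2.** *Let Condition 2.1 hold and let $0<\varepsilon\le1/2$. For every solution $\hat x$ with violation at most $\varepsilon$ there is an admissible $x$ such that*
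$$|x-\hat x|\le C\min\Big\{t\tau,\ \varepsilon\max\Big(\frac t\tau,\frac\tau t\Big)\Big\}+C\varepsilon\ln\frac1\varepsilon, \tag{4.1}$$
$$\|Dx-D\hat x\|_1\le C\sqrt\varepsilon,\qquad\|x-\hat x\|_p\le C_p\Lambda_p(\varepsilon)\quad(1\le p\le\infty). \tag{4.2}$$
*The constants do not depend on $\varepsilon$ or $\hat x$.*

*Proof.* We may assume that $\varepsilon$ is small, since otherwise $x=x^0$ serves. Let $y=Ju$ be given by Lemma 3.1 with $\eta^2=\varepsilon/\kappa$.

Consider first the constraint. By Lemma 3.1(c) and (2.6), $y\in F$ at the points of $[\eta,1]^2$ where $2\mu^2\le s_0$. By (3.1), $y\in F$ also for $\mu<\eta$. At the remaining points $t\tau>s_0/2$ and $\operatorname{dist}(y,F)\le\varepsilon+M\eta^2$. Hence $\operatorname{dist}(y,F)\le C\varepsilon t\tau$ on $Q$.

Next we estimate $\varrho=\operatorname{dist}(u,a(y))$. For $\eta<\tau<t$, formulas (2.4) and (3.3) give
$$\varrho\le L|y-\hat x|+2LMt\tau k_\eta\le4LM\eta^2/\tau .$$
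For $\tau<\eta<t$, formulas (2.4) and (3.4) give
$$\varrho\le2LM\Big(\eta+\int_\eta^t\frac{\eta\,d\sigma}\sigma\Big)\le2LM\eta\ln(e/\eta).$$
On $[0,\eta]^2$ we have $\varrho\le LM\eta^2$. By symmetry, $\varrho\le f(t)+f(\tau)$ for a function $f\ge0$ with $\int_0^1f\le C\Lambda_1(\varepsilon)$. So $J\varrho\le C\Lambda_1(\varepsilon)(t+\tau)$.

Apply Lemma 2.2 to $y$, and then Lemma 4.1 with $\delta=C\Lambda_1(\varepsilon)$. We obtain an admissible $x$ with
$$\|x-y\|_\infty\le C\Lambda_1(\varepsilon),\qquad\|Dx-u\|_1\le C\varepsilon\ln^2(1/\varepsilon).$$
Lemma 3.1(b) now gives (4.1). Since $\iint_Qk_\eta\le4\eta$ and $t\tau k_\eta\le\min(\mu,\eta^2/\mu)$, integration gives (4.2). □

*Remark 4.3.* The function $g$ is Lipschitz in $x$ on bounded sets, uniformly in $z$. So replacing $F$ by $F+\varepsilon B$ lowers the optimal value of (2.1)–(2.3) by at most $C\varepsilon\ln(1/\varepsilon)$.

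## 5. Sharpness of the estimates for linear problems

Fix $1\le p<\infty$ and put $m=\lfloor p\rfloor+1$. For a large number $S$, to be chosen below, define
$$\Gamma(\theta)=(1,\cos\theta,\sin\theta,\dots,\cos m\theta,\sin m\theta),\qquad\varphi(s)=s\,\Gamma(S\ln s),\qquad\varphi(0)=0 .$$
The spiral $\varphi$ is a smooth relative of the self-similar broken lines used in [2, 3].

Let $V$ be the Euclidean space of square matrices of order $2m+1$, and let $[x]$ denote the upper left entry of $x\in V$. Let $F_1$ be the convex cone generated by the matrices $\varphi(s)\otimes\varphi(\sigma)$. Let $U_1$ be the convex hull of the matrices $\varphi'(s)\otimes\varphi'(\sigma)$, $s,\sigma>0$. In $R^n=V\times V$ put
$$\begin{gathered}F=F_1\times F_1,\\ a\equiv U=\{(\theta_+u_+,\theta_-u_-):\ u_\pm\in U_1,\ \theta_\pm\ge0,\ \theta_++\theta_-\le1\}.\end{gathered} \tag{5.1}$$
By periodicity, $U$ is compact and $F_1$ has a compact base, so $F$ is closed.

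Let $v_1$ be the mean of $\Gamma\otimes\Gamma$ over the torus. It is also the mean of $(\Gamma+S\Gamma')\otimes(\Gamma+S\Gamma')$, so $v_1\in U_1$. It is interior to $F_1$, because a nonzero nonnegative trigonometric polynomial has positive mean. Hence Condition 2.1 holds with $x^0=t\tau v$, where $v=(v_1/2,v_1/2)$.

Since $[u]=1$ on $U_1$, every solution $x=(x^+,x^-)$ satisfies
$$[x^+]+[x^-]\le t\tau. \tag{5.2}$$

**Theorem 5.1.** *Let $1\le p<\infty$ and let $S$ be sufficiently large, depending on $p$. Then system (5.1), of dimension $n=2(2\lfloor p\rfloor+3)^2$, has the following property. There is $c>0$ such that for every sufficiently small $\varepsilon>0$ some solution $\hat x$ with violation at most $\varepsilon$ satisfies*
$$\|x-\hat x\|_{L^p([0,3/4]^2)}\ge c\,\Lambda_p(\varepsilon)\qquad\text{for all admissible }x. \tag{5.3}$$

The solution $\hat x$ will consist of two copies of $\varphi\otimes\varphi$ shifted in opposite directions. To compare it with admissible solutions we need a conjugate function for one copy. In the next lemma, $\partial_1=t\,\partial/\partial t$ and $\partial_2=\tau\,\partial/\partial\tau$.

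**Lemma 5.2.** *Let $\gamma>1/m$ and $C_0\ge1$, and let $S$ be sufficiently large in terms of $m,\gamma,C_0$. Let $\Omega>0$ be a smooth function on a rectangle $\mathcal R\subset(0,\infty)^2$. Suppose that, for $\{i,j\}=\{1,2\}$ and $k=1,2,3$,*
$$\begin{gathered}\partial_1\Omega+\partial_2\Omega\ge(1+\gamma)\Omega,\qquad0\le\partial_i\Omega\le C_0\Omega,\\ |\partial_i^k\Omega|\le C_0\partial_i\Omega,\qquad|\partial_i^k\partial_j\Omega|\le C_0\partial_j\Omega .\end{gathered} \tag{5.4}$$
*Then there is a smooth $P:\mathcal R\to V$ such that $\Phi(t,\tau;s,\sigma)=\langle P(t,\tau),\varphi(s)\otimes\varphi(\sigma)\rangle$ has the following properties for all $s,\sigma>0$.*

*(a) $\Phi''_{s\sigma}\ge0$ and $\Phi''_{t\tau}\le\dfrac{s\sigma}{t\tau}\,\Omega''_{t\tau}$. Both are equalities at $(s,\sigma)=(t,\tau)$.*

*(b) $\partial_i\Phi\le C\dfrac{s\sigma}{t\tau}\,\partial_i\Omega$. At $(s,\sigma)=(t,\tau)$ also $\partial_i\Phi\ge-C\partial_i\Omega$.*

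*(c) $|P|+|\partial_1P|+|\partial_2P|\le C\,\Omega/(t\tau)$.*

*Here $C$ depends only on $m$ and $C_0$.*

*Proof.* Put
$$w(\theta)=\frac{m+1}m\Big(1-\Big|\frac1{m+1}\sum_{k=0}^me^{ik\theta}\Big|^2\Big).$$
This trigonometric polynomial has degree $m$ and mean one, and $0\le w\le1+1/m$. It vanishes only on $2\pi\mathbb Z$, and $w''(0)>0$. Hence, for a trigonometric polynomial $q$ of degree at most $m$ with $|q|\le1$,
$$q(0)=0\ \Rightarrow\ |q|\le C\sqrt w,\qquad q(0)=q'(0)=0\ \Rightarrow\ |q|\le Cw. \tag{5.5}$$

Let $\mathcal T$ be the space of functions $G(\lambda)=\lambda q(\theta)$, where $\theta=S\ln\lambda$ and $q$ has degree at most $m$. It is spanned by the components of $\varphi$ and is invariant under dilations of $\lambda$. For such a function, $G'=q+Sq'$.

The equation $q_0+Sq_0'=w$ is solved by dividing the $k$th Fourier coefficient of $w$ by $1+ikS$. So $q_0=1+O(1/S)$. Define four elements of $\mathcal T$:
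$$N=\frac{\lambda q_0(\theta)}{q_0(0)},\qquad W=\lambda N'=\frac{\lambda w(\theta)}{q_0(0)},\qquad E=\frac{\lambda(1-\cos\theta)}{S^2},\qquad H=N-\lambda+\lambda E'.$$
We have $N(1)=1$, $N'(1)=0$, $E'(1)=0$, and $E''(1)=1$. Thus $H(1)=H'(1)=0$. Also $N/\lambda-1$, $E'$, and $H/\lambda$ are $O(1/S)$. By (5.5),
$$|N-\lambda|\le\frac CS\lambda\sqrt w,\qquad|H|+|E|\le\frac CS\lambda w,\qquad|E'|\le\frac CS. \tag{5.6}$$

Put $\lambda_1=s/t$ and $\lambda_2=\sigma/\tau$. A subscript $i$ on $N,W,E,H,w$ means evaluation at $\lambda=\lambda_i$. With $\delta=S^{-1/2}$ define
$$\alpha_i=(\tfrac12+\delta)\Omega-\delta\,\partial_i\Omega,\qquad\beta_i=(1+\delta)\partial_i\Omega-\delta\,\partial_i^2\Omega,$$
$$X_i=\alpha_iN_i+\delta\lambda_i\,\partial_i\Omega-\beta_iE_i,\qquad\Phi=X_1N_2+N_1X_2 .$$
By the dilation invariance of $\mathcal T$, this $\Phi$ has the required form. Below, $o(1)$ denotes functions tending to zero as $S\to\infty$, uniformly in all variables and in all $\Omega$ satisfying (5.4).

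We have $\alpha_i=(\frac12+o(1))\Omega$ and $|\beta_i|\le C\partial_i\Omega$. Hence, for large $S$,
$$\partial X_i/\partial\lambda_i\ge(\delta-C/S)\,\partial_i\Omega\ge0 .$$
Since $N'\ge0$ and $N'(1)=0$, the assertions about $\Phi''_{s\sigma}$ follow. Also $X_i\ge0$, because $X_i\to0$ as $\lambda_i\to0$.

The operator $\partial_1$ takes $G(\lambda_1)$ to $-\lambda_1G'(\lambda_1)$. Moreover $\partial_1\alpha_1=\beta_1-\frac12\partial_1\Omega$ and $\delta(\partial_1^2\Omega-\partial_1\Omega)=\partial_1\Omega-\beta_1$. This gives the exact formula
$$\partial_1X_1=-\alpha_1W_1+(\lambda_1-\tfrac12N_1)\,\partial_1\Omega+\beta_1H_1-(\partial_1\beta_1)E_1. \tag{5.7}$$
From (5.4), (5.6), and (5.7) we get
$$\partial_1X_1=-(\tfrac12+o(1))\,\lambda_1w_1\Omega+(\tfrac12+o(1))\,\lambda_1\partial_1\Omega,$$
$$\partial_1\partial_2X_1=-(\tfrac12+o(1))\,\lambda_1w_1\partial_2\Omega+(\lambda_1-\tfrac12N_1)\,\partial_1\partial_2\Omega .$$

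Substitute these into $\partial_1\partial_2(X_1N_2)=(\partial_1\partial_2X_1)N_2-(\partial_1X_1)W_2$, and add the symmetric expression. The coefficient of $\partial_1\partial_2\Omega$ is
$$\lambda_1N_2+N_1\lambda_2-N_1N_2=\lambda_1\lambda_2-(N_1-\lambda_1)(N_2-\lambda_2).$$
By (5.6), the last product has modulus at most $CS^{-2}\lambda_1\lambda_2(w_1+w_2)$. By (5.4), $|\partial_1\partial_2\Omega|\le C_0\min(\partial_1\Omega,\partial_2\Omega)$. Therefore
$$\frac{\partial_1\partial_2\Phi}{\lambda_1\lambda_2}=\partial_1\partial_2\Omega-(1+o(1))\big(w_1\partial_2\Omega+w_2\partial_1\Omega\big)+(1+o(1))\,w_1w_2\Omega. \tag{5.8}$$
Since $w\le1+1/m$,
$$w_1\partial_2\Omega+w_2\partial_1\Omega\ge\frac{1+\gamma}{1+1/m}\,w_1w_2\Omega .$$
The fraction exceeds one. So for large $S$ the right-hand side of (5.8) is at most $\partial_1\partial_2\Omega$, with equality when $\lambda_1=\lambda_2=1$. This completes the proof of (a).

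By (5.4), $|\partial_1X_2|\le C\lambda_2\partial_1\Omega$. Together with (5.7), this gives
$$\partial_1\Phi=-W_1(\alpha_1N_2+X_2)+O(\lambda_1\lambda_2\,\partial_1\Omega).$$
The first term is nonpositive and vanishes at $\lambda_1=1$. By symmetry, (b) follows.

Finally, $|\Phi|+|\partial_i\Phi|\le C\lambda_1\lambda_2\Omega$. The entries of $P$ are the coefficients of the trigonometric polynomial $\Phi/(s\sigma)$, so (c) holds. □

*Proof of Theorem 5.1.* **Step 1: the solution $\hat x$.** Define $d$ by $\varepsilon=(m+1)d^2$. On $[d,1]^2$ put
$$y^\pm(t,\tau)=\tfrac12\varphi(t\pm d)\otimes\varphi(\tau\pm d),\qquad y=(y^+,y^-),\qquad\hat x=y-\tfrac12y(d,d).$$
Extend $\hat x$ to $Q$ by (3.1), with $d$ in place of $\eta$.

On $[d,1]^2$ we have $D\hat x\in U$. For $\tau<d<t$ and on $[0,d]^2$, respectively, $D\hat x$ equals
$$\Big(\varphi'(t+d)\otimes\frac{\varphi(2d)}{2d},\ 0\Big)\qquad\text{and}\qquad\Big(\frac{\varphi(2d)}{2d}\otimes\frac{\varphi(2d)}{2d},\ 0\Big).$$
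These lie in $U$, because $\varphi(2d)/(2d)$ is a mean value of $\varphi'$. The other strip is symmetric. Thus $\hat x$ is a solution.

Since $y\in F$, the violation of $\hat x$ is at most $\frac12|y(d,d)|=\varepsilon$. On the other hand, in contrast with (5.2),
$$[y^+]+[y^-]=t\tau+d^2. \tag{5.9}$$

**Step 2: the weights.** Put $\nu=1$ if $p=1$. If $p>1$, fix $\nu\in(1/m,1/p)$. Choose $K\ge2$ such that
$$1+\gamma:=(1-1/K)(1+\nu-2/K)>1+1/m .$$
Let $\eta=K_1d$, where $K_1\ge K$ will be fixed in Step 4, and assume $\eta\le1/8$. Until then, no constant depends on $K_1$. Define
$$\omega(t,\tau)=\frac{t^2\tau^2}{(t+\tau)^5(t+\tau+\eta)^{2-\nu}},\qquad\ell_\pm(t)=t\pm d\min\Big(1,\frac t{Kd}\Big),$$
$$\Omega^\pm=J\big(\ell_\pm(t)\,\ell_\pm(\tau)\,\omega\big).$$

Fix one sign and omit it from $\ell$ and $\Omega$. We claim that (5.4) holds on $[Kd,1]^2$, with an absolute constant $C_0$, for the translated operators
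$$\partial_1=(t\pm d)\,\partial/\partial t,\qquad\partial_2=(\tau\pm d)\,\partial/\partial\tau .$$

Direct differentiation gives $|(t\partial_t)^k(\tau\partial_\tau)^l\omega|\le C\omega$ for $k,l\le3$, and $(t\partial_t+\tau\partial_\tau)\omega\ge(\nu-3)\omega$. Also $t/2\le\ell\le3t/2$, and $1-1/K\le t\ell'/\ell\le2$ a.e. The identity $t\partial_tJf=J(f+t\partial_tf)$ and its analogue in $\tau$ therefore give
$$(1+\nu-2/K)\,\Omega\le t\Omega'_t+\tau\Omega'_\tau\le C\Omega .$$
Since $\Omega'_t,\Omega'_\tau\ge0$, the first line of (5.4) follows.

For the second line, observe that on $[Kd,1]^2$
$$\partial_1\Omega=(t\pm d)^2\int_0^\tau\ell(\sigma)\omega(t,\sigma)\,d\sigma,\qquad\partial_1\partial_2\Omega=(t\pm d)^2(\tau\pm d)^2\omega .$$
Differentiation gives $|\partial_1^k\Omega|\le C\partial_1\Omega$ and $|\partial_2^k\partial_1\Omega|\le C\partial_1\partial_2\Omega$ for $k=1,2,3$. Restricting the integral to $[\tau/2,\tau]$ gives $\partial_1\partial_2\Omega\le C\partial_1\Omega$. By symmetry the claim is proved. We now fix $S$ as in Lemma 5.2; this choice depends only on $p$.

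We also need the size of $\Omega$. Put $\psi(t)=t^3(t+\eta)^{\nu-2}$. Then
$$t\tau\,\omega(t,\tau)\le\psi(\tau)\frac{t^3}{(t+\tau)^5},\qquad\int_0^\infty\frac{t^3\,dt}{(t+\tau)^5}=\frac1{4\tau}.$$
Since $\psi(\tau)/\tau$ is increasing, it follows by symmetry that
$$\Omega(t,\tau)\le C\psi(\min(t,\tau)). \tag{5.10}$$

**Step 3: integration by parts.** Let $x$ be admissible. Let $T,T'\in[1/2,3/4]$ and $\mathcal R=[Kd,T]\times[Kd,T']$. For the chosen sign, apply Lemma 5.2 in the variables $(t\pm d,\tau\pm d)$, and regard the resulting $P$ as a function of $(t,\tau)$. On $\mathcal R$ we have $\Omega''_{t\tau}=(t\pm d)(\tau\pm d)\,\omega$. Hence property (a) and the definitions of $U$ and $F$ give
$$\langle P,Dx^\pm\rangle\ge0=\langle P,Dy^\pm\rangle,\qquad\langle DP,x^\pm\rangle\le\omega[x^\pm],\qquad\langle DP,y^\pm\rangle=\omega[y^\pm].$$
Put $e=x^\pm-y^\pm$ and integrate over $\mathcal R$ the identity
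$$\langle P,De\rangle=\langle DP,e\rangle+D\langle P,e\rangle-\partial_\tau\langle P'_t,e\rangle-\partial_t\langle P'_\tau,e\rangle .$$
We obtain
$$\begin{aligned}\iint_{\mathcal R}\omega\big([y^\pm]-[x^\pm]\big)\le{}&\sum_{\text{corners}}|P||e|-\int_{Kd}^T\langle P'_t,e\rangle\Big|_{\tau=Kd}^{\tau=T'}dt\\&-\int_{Kd}^{T'}\langle P'_\tau,e\rangle\Big|_{t=Kd}^{t=T}d\tau .\end{aligned} \tag{5.11}$$

We estimate the terms on the right.

On the side $\tau=Kd$, property (b) and $0\le[x^\pm]\le t\tau$ give $\langle P'_t,e\rangle\le C\Omega'_t$. By (5.10), this side contributes at most $C\psi(Kd)$. The same holds for the side $t=Kd$. It also holds for the three corners on these sides, by (c) and $|e|\le Ct\tau$.

On the side $\tau=T'$, property (c) and (5.10) give
$$|P'_t|\le C\psi(t)/t^2\le C(t+\eta)^{\nu-1}.$$
The side $t=T$ is symmetric, and $|P(T,T')|\le C$.

Now add (5.11) for the two signs. The function $\omega$ is the same in both inequalities. So by (5.2) and (5.9), the sum of the left-hand sides is at least $d^2\iint_{\mathcal R}\omega$. Restricting the integral to $\eta\le t\le1/4$, $t\le\tau\le2t$, we find
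$$\iint_{\mathcal R}\omega\ge cZ,\qquad Z:=\int_\eta^{1/4}t^{\nu-2}\,dt\ge\tfrac12\eta^{\nu-1}.$$
Put $\rho=(t+\eta)^{\nu-1}+(\tau+\eta)^{\nu-1}$. Averaging over $T$ and $T'$ gives
$$c\,d^2Z\le C\psi(Kd)+C\iint_{[Kd,3/4]^2}\rho\,|x-y|. \tag{5.12}$$

**Step 4: conclusion.** We have
$$\psi(Kd)\le K^3d^3\eta^{\nu-2}\le2K^3K_1^{-1}d^2Z .$$
Fix $K_1$ so large that the first term on the right of (5.12) is at most half of the left-hand side.

Next, $|y-\hat x|=(m+1)d^2$ on $[d,1]^2$ and $\iint_Q\rho\le C$, whereas $Z\to\infty$ as $d\to0$. So for small $d$,
$$\iint_{[0,3/4]^2}\rho\,|x-\hat x|\ge c\,d^2Z .$$

If $p=1$, then $\rho=2$ and $Z=\ln(1/(4\eta))$, which proves (5.3).

If $p>1$, then $(1-\nu)r>1$, so $\|\rho\|_r\le C\eta^{\nu-1/p}$. By Hölder's inequality, the norm in (5.3) is at least $cd^2\eta^{1/p-1}\ge c\,d^{1+1/p}$. This is (5.3). □

*Remark 5.3.* We have $\|Dx-D\hat x\|_1\ge\|x-\hat x\|_\infty\ge\|x-\hat x\|_p$, and $p$ may be arbitrarily large. So in the two bounds of order $\sqrt\varepsilon$ in (4.2), no exponent greater than $1/2$ is valid in all dimensions. We do not know whether the order $\sqrt\varepsilon$ itself is attained by a single system.

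Finally, we show that the same systems attain the bounds of Theorem 3.2.

**Theorem 5.4.** *Let $1\le p<\infty$ and consider the system of Theorem 5.1. There is $c>0$ with the following property. For every sufficiently small step $h$ there is a continuous $b_h:Q\to R^n$, with $\|b_h\|_{r,h}=1$, such that for the cost $g(x,z)=\langle b_h(z),x\rangle$, every optimal $\tilde x$ and every $x^*$ satisfying (3.6) obey*
$$|x^*(h,h)|\ge\begin{cases}c\ln(1/h),&p=1,\\ c\,h^{-1/r},&p>1.\end{cases}$$
*For $p=1$ we have $|b_h|\le1$ on $Q$.*

*Proof.* Take the solution $\hat x$ constructed above with $d=K_2h$, where $K_2\ge2$ is an integer. It is Lipschitz with a constant independent of $d$ and is linear in $t$ on $[0,d]$. For $t>d$ it satisfies $|\hat x''_{tt}|\le C/(t-d)$. The same holds in $\tau$. Interpolating in one variable at a time gives
$$|\hat x-\Pi\hat x|\le\frac{Ch^2}{|t-d|+h}+\frac{Ch^2}{|\tau-d|+h}.$$
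Hence $\|\hat x-\Pi\hat x\|_p\le C\Lambda_p(h^2)$, with $C$ independent of $K_2$. On the other hand, $\Lambda_p(\varepsilon)\ge K_2\Lambda_p(h^2)$ for small $h$.

Fix $K_2$ large. For every admissible discrete solution $x$, Theorem 5.1 applied to $\Pi x$ then gives
$$\|\Pi(x-\hat x)\|_{L^p([0,3/4]^2)}\ge\Lambda_p(h^2).$$
By Jensen's inequality, the discrete $L^p$ norm of $x-\hat x$ over the nodes with $t,\tau<1$ is at least as large.

The admissible discrete solutions form a convex compact set. By the separation theorem there is a grid function $b_h$, supported on these nodes, with $\|b_h\|_{r,h}=1$ and
$$h^2\sum\langle b_h,x-\hat x\rangle\ge\Lambda_p(h^2)$$
for all admissible $x$. Extend $b_h$ to $Q$ by bilinear interpolation.

Apply (3.7) with $y=\hat x$. Since $\operatorname{dist}(\hat x,F)\le\varepsilon$ and $u^*\in K_F^*(\tilde x)$,
$$\Lambda_p(h^2)\le h^2\sum\langle b_h,\tilde x-\hat x\rangle\le h^2\sum\langle u^*,\tilde x-\hat x\rangle\le\varepsilon\|u^*\|_{1,h}.$$
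Thus $\|u^*\|_{1,h}\ge c\,\Lambda_p(h^2)/h^2$.

Because $F$ is a cone containing $v+\kappa B$, we have $\langle u^*,v\rangle\ge\kappa|u^*|$ at every node. Since $x^*(h,h)=h^2\sum(b_h-u^*)$ and $\|b_h\|_{1,h}\le1$,
$$|x^*(h,h)|\ge\frac\kappa{|v|}\|u^*\|_{1,h}-1 .$$
The quotient $\Lambda_p(h^2)/h^2$ equals $2\ln(1/h)$ for $p=1$ and $h^{-1/r}$ for $p>1$. The theorem follows. □

*Remark 5.5.* Thus, under Condition 2.1, the conjugate variables of [9, Theorem 4.4] cannot be bounded independently of the step in terms of the system and the Lipschitz constant of the cost. The costs in Theorem 5.4 depend on $h$. We do not know whether one fixed continuous cost can force unbounded conjugate variables.
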